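# The Number of Iterations Needed for Finding Minimax Solutions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Iterative minimax algorithms alternate between computing posterior losses and computing risk functions. It is shown that order $1/\epsilon$ such iterations are necessary, and up to logarithmic factors sufficient, to find the minimax risk of a general decision problem within $\epsilon$. The lower bound holds separately for each of the usual bounded losses of estimation and testing. In particular, the smoothness and strong convexity of squared error permit no general acceleration. The hard problems have size polynomial in $1/\epsilon$, even when polynomially many priors and rules are examined in each iteration. The bound covers deterministic algorithms with exact arithmetic and randomized algorithms with any prescribed precision. Two explicit algorithms match it.

## I. INTRODUCTION

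Minimax rules are rarely available in closed form, so their use depends on the cost of computing them. Nelson [1] showed that they can be approached by repeatedly finding a Bayes rule and shifting the prior toward the parameters of largest risk. Chang and Davisson [2] embedded this iteration in two exchange algorithms intended for general decision problems. Other schemes appear in [3], [4]. These works do not say how many iterations a given accuracy $\epsilon$ requires.

Recent general-purpose methods [5], [6] have guarantees of order $1/\epsilon^2$, the classical rate for nonsmooth convex programs. The Arimoto–Blahut algorithm [7], [8] finds channel capacity at the rate $1/\epsilon$. Under squared error one may hope for more. If the likelihood ratios are bounded, the Bayes risk has a Lipschitz gradient, and Nesterov's method [9] needs only order $1/\sqrt\epsilon$ iterations, with a constant depending on the bound. It is therefore natural to ask for the best rate attainable on all problems, allowing only logarithmic dependence on their size, and to ask how it varies with the loss.

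We show that this rate is $1/\epsilon$ and that it does not vary with the loss. The main result is the lower bound, Theorem 1. It allows an algorithm to examine arbitrary priors and arbitrary rules, many at a time, and to compute without limit between iterations.

The difficult case is that of a smooth loss. The usual way to prove such bounds is to build a chain of $n$ links that must be discovered one at a time. Under squared error, breaking the last link of such a chain changes the minimax risk by only about $1/n^2$, because a rule that exploits the break pays a quadratic penalty at every link. We arrange the links in a binary tree, so that the penalty is paid on only about $\log n$ of them. A system of keys nevertheless forces every algorithm to visit all the vertices in depth-first order. The unvisited vertices are concealed by matching moments, a device used in [2] to move a Bayes rule from one parameter set to another.

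The closest earlier result is that of Aguirre and Ostrovskii [10], following Dragomir *et al.* [11]. They showed that gradient methods cannot be accelerated over the class of all functions that are smooth relative to entropy. This does not decide our question, since Bayes risks form a much smaller class and a statistician can evaluate much more than their gradients. Lower bounds on matrix–vector products are known for matrix games [12] and for packing and covering programs [13], which are piecewise linear problems. The general method of choosing the problem while the algorithm runs is due to Nemirovski and Yudin [14]. Our two upper bounds adapt known ideas, which are credited where they are used.

Section II states the computational model and proves the lower bound. Section III gives the two algorithms and their convergence theorems. Section IV treats examples, including the estimation of a real parameter. Two elementary lemmas are proven in the Appendix.

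## II. A LOWER BOUND ON THE NUMBER OF ITERATIONS FOR SOLVING MINIMAX PROBLEMS

The following definitions are used throughout. Logarithms are natural.

1) The parameter space $\Theta$ has $J\ge2$ points, the sample space $X$ is finite, and $p(x|\theta)$ is the conditional distribution. The action space $A$ is compact. Actions and rules may be randomized.

2) The loss is $L(\theta,a)=\ell(g(\theta),a)\in[0,1]$, continuous in $a$. Here $g(\theta)$ is the quantity of interest, which may be $\theta$ itself. We write $R(\theta,\delta)$ for the risk, $r(\pi,\delta)$ for its average under a prior $\pi$, $r(\pi)=\min_\delta r(\pi,\delta)$ for the Bayes risk, and $V$ for the minimax risk. Thus $r(\pi)\le V\le\max_\theta R(\theta,\delta)$.

3) The loss $\ell$ is *discriminating* if there are two values of its first argument, denoted $+$ and $-$, such that each has an action of zero loss but no action has zero loss for both.

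4) An algorithm knows $\Theta$, $X$, and $L$, and learns about $p$ through *passes*. A *forward pass* takes real weights $\pi$ with $\sum_\theta|\pi(\theta)|\le1$ and returns, for all $x$ and $a$,
$$m_\pi(x)=\sum_\theta\pi(\theta)p(x|\theta),\qquad \rho_\pi(x,a)=\sum_\theta\pi(\theta)p(x|\theta)L(\theta,a).$$
A *backward pass* takes a rule $\delta$, or a statistic $u:X\to[-1,1]$, and returns $R(\theta,\delta)$, or $E_\theta u$, for all $\theta$.

5) A *round* consists of at most $K$ passes, chosen in the light of all earlier rounds. All other computation and storage are free.

6) Passes have *tolerance* $\eta$ if the returned values, marked by tildes, satisfy $\sum_x|\tilde m-m|\le\eta$ and $\sum_x\sup_a|\tilde\rho-\rho|\le\eta$, and if each value returned by a backward pass is within $\eta$ of the truth. As with statistical queries [15], the errors are otherwise arbitrary.

Three comments indicate the scope of this model.

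a) A Bayes rule is obtained by minimizing $\rho_\pi(x,\cdot)$. Hence a Bayes rule and its risk function cost two rounds.

b) A forward pass on a point mass reveals $p(\cdot|\theta)$. Hence a whole exchange iteration of [2] with a buffer of size $K$, including the exact solution of the problem on the buffer, also costs two rounds.

c) Given an $\epsilon$-minimax rule or an $\epsilon$-least favorable prior, one more pass yields $V$ within $\epsilon$ plus the tolerance. A lower bound for finding $V$ therefore applies to these two tasks as well.

**Theorem 1:** For every discriminating loss $\ell$ there are constants $c,C>0$ such that the following hold for all $K\ge1$ and $0<\epsilon<c$.

a) There are $\Theta$, $X$, and $g$, with $|\Theta|,|X|\le(K/\epsilon)^C$, for which every deterministic algorithm that finds $V$ within $\epsilon$ from exact passes needs at least $c/\epsilon$ rounds in the worst case over $p$.

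b) Let $0<\eta\le1$. With $|\Theta|,|X|\le(K/(\epsilon\eta))^C$, the same bound holds for every randomized algorithm that succeeds with probability at least $2/3$ whenever the passes have tolerance $\eta$.

The proof uses the following local description of the loss, established in the Appendix. We identify a sign $\sigma\in\{+,-\}$ with $\pm1$.

**Lemma 1:** For a discriminating loss there are positive constants $\lambda_\pm,\ell_\pm,s_0$, a constant $\kappa\ge1$, and randomized actions $a(s)$, $|s|\le s_0$, such that
$$\lambda_+\ell(+,a)+\lambda_-\ell(-,a)\ge\omega:=\lambda_+\ell_++\lambda_-\ell_-\quad\text{for all }a,\tag{2.1}$$
$$\lambda_\sigma\,[\ell(\sigma,a(s))-\ell_\sigma]\le\sigma s+\kappa s^2\quad\text{for }\sigma=\pm.\tag{2.2}$$

### A. Description of the Hard Problems

Decrease $s_0$ so that $s_0\le\min\{1/(24\kappa),\lambda_+\ell_+,\lambda_-\ell_-\}$, and put
$$V_0=\tfrac12\min_\sigma\ell_\sigma,\qquad c_1=\frac{V_0s_0}{32\omega},\qquad c_2=\frac{V_0}{\min_\sigma\lambda_\sigma\ell_\sigma},\qquad c=\frac{c_1}8.$$
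Let $D\ge1$ be the largest integer with $2^D<c_1/(4\epsilon)$, and let
$$n=2^{D+1}-2,\qquad \tau=\frac{c_12^{-D-1}}{c_2+2}.$$
Then
$$n\ge c/\epsilon,\qquad c_12^{-D}-(c_2+2)\tau>2\epsilon.\tag{2.3}$$
Let $q$ be the least power of two with
$$q\ge\max\{200Kn^2/\eta,\ 1/\tau\},\tag{2.4}$$
where we take $\eta=1$ for part a). Starting from $s_0$, define
$$s_h=\tfrac23s_{h-1}\,(1-10/q-2\kappa s_{h-1}),\qquad 1\le h\le D.$$
We have $0<s_h\le(2/3)^hs_0$. The product of the $D$ factors in parentheses is at least $1-10D/q-6\kappa s_0\ge1/2$. Hence
$$s_D\ge\tfrac12(2/3)^Ds_0.\tag{2.5}$$
Applying $(1-\alpha-2\beta)(1+\beta)\le(1-\alpha)(1-\beta)$ with $\alpha=10/q$ and $\beta=\kappa s_{h-1}\ge\kappa s_h$ also gives
$$3(s_h+\kappa s_h^2)\le2(1-10/q)(s_{h-1}-\kappa s_{h-1}^2).\tag{2.6}$$

*1) The Tree:* Take the complete binary tree of height $D$. Number its vertices $0,\ldots,n$ in preorder: first a vertex, then its left subtree, then its right subtree. The root is $0$ and the rightmost leaf is $n$. Let $h(v)$ be the height of $v$, equal to zero at the leaves, and let $\sigma(v)=(-1)^{h(v)}$. The left and right children of $v$ are written $v'$ and $v''$. Thus $v'=v+1$, and $v''-1$ is the rightmost leaf of the subtree at $v'$.

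*2) Lanes and Keys:* The points of $\Lambda=\mathbb F_q^2$ are called *lanes*. A *key* is the graph in $\Lambda$ of a polynomial of degree less than $10$, as in the codes of Kautz and Singleton [16]. The set $\mathcal C$ of keys has $q^{10}$ members. Each key consists of $q$ lanes, and two distinct keys share fewer than $10$.

*3) The Sample Space:* Let $M=q^5$, and let $U$ be the uniform distribution on $\{1,\ldots,M\}$. Let $X^\circ$ consist of the triples $(v,b,i)$ with $v$ a vertex, $b\in\Lambda$, and $1\le i\le M$. The triples with a given $v$ form *block* $v$. Put $X=X^\circ\cup\{x_+,x_-\}$.

We write $[v,S,\mu]$ for the distribution on block $v$ under which $b$ is uniform on $S\subseteq\Lambda$ and $i$ independently has distribution $\mu$. When $S=\{b\}$ we write $[v,b,\mu]$.

*4) The Hidden Data:* Each vertex has a key $k_v\in\mathcal C$ and a distribution $\mu_v$ on $\{1,\ldots,M\}$ with at most $q^4$ support points. Thus $U(\operatorname{supp}\mu_v)\le\tau$. One further bit declares the problem *open* or *closed*.

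These data determine sets of lanes $S_v$. For a leaf $v\ne n$, let $S_v=k_v$. Let $S_n=\Lambda$ if the problem is open and $S_n=\emptyset$ if it is closed. For an internal vertex, let $S_v=S_{v''}$. It follows that
$$S_0=S_n,\qquad S_{v'}=k_{v''-1}\quad\text{for every internal }v.\tag{2.7}$$

*5) The Parameters:* Each parameter $\theta$ has a sign $g(\theta)$ and a distribution $W(\cdot|\theta)$ on $X^\circ$. There are three kinds.

- A distinguished parameter $\theta_*$ has sign $\sigma_*=-\sigma(0)$ and distribution $[0,\Lambda,\mu_0]$.

- A leaf $v$ has parameters $(v,j,b)$, with $j\in\mathcal C$ and $b\in\Lambda$, all of sign $\sigma(v)$. The distribution is $[v,b,\mu_v]$ if $j=k_v$ and $b\in S_v$, and is $[v,b,U]$ otherwise.

- An internal vertex $v$ has parameters $(v,j,k,b)$, with $j,k\in\mathcal C$ and $b\in\Lambda$, all of sign $\sigma(v)$. The distribution is
$$\tfrac37[v,b,\nu]+\tfrac27[v',k,\nu']+\tfrac27[v'',b,\nu''],\tag{2.8}$$
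where
$$(\nu,\nu',\nu'')=\begin{cases}(U,U,U),&j\ne k_v,\\(\mu_v,\mu_{v'},U),&j=k_v,\ k\ne S_{v'},\\(\mu_v,\mu_{v'},\mu_{v''}),&j=k_v,\ k=S_{v'}.\end{cases}$$

Thus $\mu_{v''}$, which leads into the right subtree, is reached through the last key of the left subtree.

*6) The Conditional Distribution:* Put $\xi=s_D/(2\lambda_{\sigma_*}\ell_{\sigma_*})\le1$. Let $e(\theta)=V_0/\ell_{g(\theta)}$ for $\theta\ne\theta_*$, and let $e(\theta_*)=(1+\xi)V_0/\ell_{\sigma_*}$. These numbers lie in $(0,1]$. Under $\theta$, the observation is drawn from $W(\cdot|\theta)$ with probability $e(\theta)$, and otherwise equals $x_{g(\theta)}$.

None of $\Theta$, $X$, $g$, and $e$ depends on the hidden data. Since $|\Theta|\le1+(n+1)q^{22}$ and $|X|=2+(n+1)q^7$, the sizes are as stated in Theorem 1.

### B. The Minimax Risk of the Hard Problems

**Lemma 2:** For all choices of the keys and the distributions $\mu_v$, the open problem has $V\ge V_0+c_12^{-D}$, and the closed problem has $V\le V_0+c_2\tau$.

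*Proof:*

*1) The Open Problem:* We construct a prior under which the observations in $X^\circ$ all give the same posterior for the sign. Every $S_v$ is nonempty. Let
$$f_v=(3/2)^{h(v)},\qquad F=\sum_vf_v=\sum_{h=0}^D2^{D-h}(3/2)^h\le2^{D+2}.$$
Define weights $w$ as follows. Give $\theta_*$ the weight $f_0$. For a leaf $v$, spread the weight $f_v$ evenly over the parameters $(v,k_v,b)$, $b\in S_v$. For an internal $v$, spread the weight $\frac73f_v$ evenly over the parameters $(v,k_v,S_{v'},b)$, $b\in S_v$. All other weights are zero.

By (2.8) and $S_v=S_{v''}$, the weighted parameters of an internal $v$ generate the measure
$$f_v[v,S_v,\mu_v]+f_{v'}[v',S_{v'},\mu_{v'}]+f_{v''}[v'',S_{v''},\mu_{v''}].$$
Each block $v$ therefore receives $f_v[v,S_v,\mu_v]$ twice: once from its own parameters, and once from those of its parent, or from $\theta_*$ if $v=0$. The two contributions come from parameters of opposite signs. Consequently, for each sign $\sigma$,
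$$\sum_{g(\theta)=\sigma}w(\theta)W(\cdot|\theta)=\sum_vf_v[v,S_v,\mu_v].$$
In particular, the weights of each sign add up to $F$.

Take the prior $\pi(\theta)=\lambda_{g(\theta)}w(\theta)/(Ze(\theta))$. Its normalizing constant satisfies
$$V_0Z=\omega F-\lambda_{\sigma_*}\ell_{\sigma_*}f_0\frac{\xi}{1+\xi}\le\omega F-\frac{f_0s_D}4.$$
Applying (2.1) at each point of $X^\circ$ gives $r(\pi)\ge\omega F/Z$. By (2.5), $f_0s_D\ge s_0/2$. Hence
$$V\ge r(\pi)\ge V_0\Big(1+\frac{f_0s_D}{4\omega F}\Big)\ge V_0+c_12^{-D}.$$

*2) The Closed Problem:* Call $(v,b,i)$ *marked* if $b\notin S_v$ and $\mu_v(i)>0$. Let $\delta$ take the action $a(\sigma(v)s_{h(v)})$ at the marked points of block $v$, and $a(0)$ at unmarked points. At $x_\sigma$ let it take an action of zero loss for $\sigma$. For a parameter of sign $\sigma$, put
$$\Xi(\theta)=\lambda_\sigma\sum_{x\in X^\circ}W(x|\theta)\,[\ell(\sigma,\delta(x))-\ell_\sigma].$$
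By (2.2), an unmarked point contributes at most zero. A marked point of block $v$, with $h=h(v)$, contributes per unit of probability at most $s_h+\kappa s_h^2\le1$ if $\sigma=\sigma(v)$. It contributes at most $-(s_h-\kappa s_h^2)\le0$ if $\sigma=-\sigma(v)$.

Let $\theta$ be a parameter of $v$ with lane $b$. Only block $v$ can contribute a positive amount. If $\theta$ uses $U$ there, then $\Xi(\theta)\le\tau$. If $b\in S_v$, then $\Xi(\theta)\le0$.

The remaining case is $\theta=(v,k_v,k,b)$ with $v$ internal and $b\notin S_v$. If $k\ne S_{v'}$, these two keys share fewer than $10$ lanes, so the second component of (2.8) gives probability at least $1-10/q$ to marked points. If $k=S_{v'}$, the third component is concentrated on marked points, because $b\notin S_{v''}$. In either event (2.6) gives
$$\Xi(\theta)\le\tfrac37(s_h+\kappa s_h^2)-\tfrac27(1-10/q)(s_{h-1}-\kappa s_{h-1}^2)\le0.$$
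Thus, for every $\theta\ne\theta_*$,
$$R(\theta,\delta)=V_0\Big(1+\frac{\Xi(\theta)}{\lambda_\sigma\ell_\sigma}\Big)\le V_0+c_2\tau.$$

Finally, $S_0=\emptyset$, so $W(\cdot|\theta_*)$ is concentrated on marked points. Hence $\Xi(\theta_*)\le-s_D/2$, and $R(\theta_*,\delta)\le V_0(1+\xi)(1-\xi)\le V_0$. □

### C. Proof of the Lower Bound

Regard $W$ as a matrix with rows indexed by $X^\circ$ and columns by $\Theta$. Since $e$ is known and $g$ takes two values, a forward pass can be answered from two products $W\pi$, one for each sign. A backward pass can be answered from at most two products $u^TW$. These answers have tolerance $\eta$ if the errors in the products are at most $\eta\|\pi\|_1$ in the $\ell_1$ norm and $\eta\|u\|_\infty$ in the maximum norm, respectively.

By (2.3), it suffices to defeat an algorithm that uses $n-1$ rounds, and hence at most $2Kn$ products. We pad a shorter run with empty rounds. The next lemma shows that the hidden data enter $W$ as a single chain.

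**Lemma 3:** One can write $W=W^U+\sum_{v=0}^n\Delta_v$ with the following properties.

i) $W^U$ does not depend on the hidden data. The matrix $\Delta_v$ depends only on $\mu_v,k_0,\ldots,k_v$ and, when $v=n$, on the bit.

ii) $\Delta_v$ vanishes outside the rows of block $v$. In those rows its entries are $(\mu_v(i)-1/M)\gamma_v(b,\theta)$, where $\gamma_v\ge0$ and $\sum_b\gamma_v(b,\theta)\le1$.

iii) For each $v$ there are pairwise disjoint sets $I_v(k)\subseteq\Theta$, $k\in\mathcal C$, not depending on the hidden data, such that for $v\ge1$ the nonzero columns of $\Delta_v$ lie in $I_{v-1}(k_{v-1})\cup I_v(k_v)$.

*Proof:* Let $W^U$ be $W$ with every $\mu_v$ replaced by $U$, and let $\Delta_v$ be the part of $W-W^U$ in block $v$. This gives ii).

Let $I_v(k)$ contain the parameters of $v$ whose first key is $k$. If $v+1$ is the right child of a vertex $y$, include also the parameters of $y$ whose second key is $k$. For fixed $v$ these sets are disjoint.

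For $v\ge1$, the distribution $\mu_v$ is used only by parameters of $v$ and of its parent $y$. Those of $v$ have first key $k_v$. If $v$ is a left child, then $y=v-1$, and those of $y$ have first key $k_{v-1}$. If $v$ is a right child, those of $y$ have keys $k_y$ and $k_{v-1}$, by (2.7). This proves iii). The only further condition is $b\in S_v$ at a leaf $v$, which involves only $k_v$ or, for $v=n$, the bit. Since $\Delta_0$ depends only on $\mu_0$ and $k_0$, i) follows. □

*Proof of Theorem 1a):* We use Auerbach's lemma [17, Prop. 1.c.3], together with the Hahn–Banach theorem, in the following form. Every subspace of $\mathbb R^\Theta$ has a basis $\{z_l\}$, with associated vectors $\{\phi_l\}$, such that $\|z_l\|_1=\|\phi_l\|_\infty=1$ and $\sum_lz_l\phi_l^T$ is a projection onto the subspace.

Let $\mathcal B_t$ and $\Pi_t$ be such a basis and projection for the span of the vectors $\pi$ submitted in rounds $1,\ldots,t$. Then $|\mathcal B_t|\le2Kn$ and $\Pi_0=0$.

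Choose $k_0$ arbitrarily and let $\mu_0$ be a point mass. Append an empty round $n$. For $t=1,\ldots,n$, after the queries of round $t$ have been submitted, proceed as follows.

1) Choose $\mu_t$ so that
$$\sum_i(\mu_t(i)-1/M)\,u(t,b,i)=0$$
for every lane $b$ and every $u$ submitted so far. These are at most $2Knq^2$ moment conditions, and $U$ satisfies them. By Carathéodory's theorem, so does a distribution with at most $2Knq^2+1\le q^4$ support points.

2) Choose $k_t$ so that
$$\sum_{z\in\mathcal B_{t-1}\cup\mathcal B_t}\ \sum_{\theta\in I_t(k_t)}|z(\theta)|\le4Kn/q^{10}.\tag{2.9}$$
This is possible because the $q^{10}$ sets $I_t(k)$ are disjoint.

3) Answer the queries of round $t$ with the matrix
$$\hat W_t=(1-\tau)\Big[W^U+\Delta_0+\sum_{v=1}^t(\Delta_v-\Delta_v\Pi_{v-1})\Big]+\tau E,$$
where every entry of $E$ equals $1/|X^\circ|$.

By Lemma 3i), only $\hat W_n$ depends on the bit. We claim that, for either value of the bit, $\hat W_n$ is a conditional distribution that reproduces all the answers exactly.

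Let $v>t$, and let $\pi$ and $u$ be queries of round $t$. Then $\Pi_{v-1}\pi=\pi$. Also $u^T\Delta_v=0$, by step 1) and Lemma 3ii). Thus $\Delta_v-\Delta_v\Pi_{v-1}$ annihilates both queries, and $\hat W_n$ gives the same answers as $\hat W_t$.

The columns of each $\Delta_v$ sum to zero, so those of $\hat W_n$ sum to one. The entries of $\Delta_v$ have absolute value at most one. By Lemma 3iii), (2.9), and (2.4), every entry of $\Delta_v\Pi_{v-1}$ has absolute value at most
$$\sum_{z\in\mathcal B_{v-1}}\|\Delta_vz\|_\infty\le\frac{8Kn}{q^{10}}\le\frac1{q^9}\le\frac\tau{|X^\circ|}.$$
Different values of $v$ occupy different rows. Hence $\hat W_n\ge(1-\tau)W\ge0$ entrywise, which proves the claim.

The last inequality also shows that each column of $\hat W_n$ is within total variation distance $\tau$ of the corresponding column of $W$. Replacing $W$ by $\hat W_n$ therefore changes $V$ by at most $\tau$. By Lemma 2 and (2.3), the two values of the bit give minimax risks more than $2\epsilon$ apart. The algorithm receives the same answers on both problems, so it fails on one of them. □

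*Proof of Theorem 1b):* Draw all the hidden data independently. Let the keys and the bit be uniform, and let each $\mu_v$ be the empirical distribution of $q^4$ independent draws from $U$.

Consider the *ideal run*, in which round $t$ is answered with $W^U+\sum_{v\le t}\Delta_v$. Its output does not depend on the bit. By Lemma 2 and (2.3), it is correct with probability at most $1/2$.

In this run the queries of round $t$ are independent of $(k_v,\mu_v)_{v\ge t}$. Condition on these queries and let $v>t$. Each column of $\Delta_v$ has $\ell_1$ norm at most two, so Lemma 3iii) gives
$$\mathbb E\|\Delta_v\pi\|_1\le4\|\pi\|_1/q^{10}\le\|\pi\|_1/q.$$
For each of the $q^2$ lanes, $\sum_i(\mu_v(i)-1/M)u(v,b,i)$ has mean zero and variance at most $\|u\|_\infty^2/q^4$. Lemma 3ii) therefore gives
$$\mathbb E\|u^T\Delta_v\|_\infty\le\big(q^2\|u\|_\infty^2/q^4\big)^{1/2}=\|u\|_\infty/q.$$
Sum over $v>t$ and apply Markov's inequality. A given product exceeds the permitted error with probability at most $n/(q\eta)$. By (2.4), some product does so with probability at most $2Kn^2/(q\eta)\le1/100$.

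Now answer each product as in the ideal run when that answer is within the permitted error, and exactly otherwise. These passes always have tolerance $\eta$, and the run agrees with the ideal one with probability at least $99/100$. The success probability, averaged over the hidden data, is thus at most $0.51$. For some choice of the hidden data it is below $2/3$. □

## III. TWO ALGORITHMS THAT MATCH THE LOWER BOUND

### A. Description and Convergence of Algorithm A

Let $L(\theta,a)=(g(\theta)-a)^2$ with $g(\theta),a\in[0,1]$. In this case Bayes rules alone suffice. The iteration and its analysis follow Arimoto [7], and can also be read as an instance of relative smoothness [18].

*Algorithm A:*

1) Initialization: Let $\pi_1$ be uniform.

2) For $t=1,\ldots,T$, find the posterior mean $\delta_t$ of $g(\theta)$ under $\pi_t$, and set $\pi_{t+1}(\theta)=\pi_t(\theta)e^{2R(\theta,\delta_t)}/Z_t$, where $Z_t$ normalizes.

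3) Output $\pi_{T+1}$ and the estimator $\bar\delta=T^{-1}\sum_t\delta_t$.

**Theorem 2:** With exact passes, $r(\pi_t)$ is nondecreasing, and
$$\max_\theta R(\theta,\bar\delta)-r(\pi_{T+1})\le\frac{\log J}{2T}.$$

*Proof:* Let $\delta_{t+1}$ be the posterior mean under $\pi_{t+1}$. Pinsker's inequality applied to the two posteriors, followed by the chain rule, gives
$$r(\pi_{t+1},\delta_t)-r(\pi_{t+1})=\sum_xm_{\pi_{t+1}}(x)\,(\delta_t(x)-\delta_{t+1}(x))^2\le\tfrac12\mathrm{KL}(\pi_{t+1}\|\pi_t).$$
Using Jensen's inequality on the left, we obtain
$$2r(\pi_t)\le\log Z_t=2r(\pi_{t+1},\delta_t)-\mathrm{KL}(\pi_{t+1}\|\pi_t)\le2r(\pi_{t+1}).$$
Hence, for every $\theta$,
$$2\sum_tR(\theta,\delta_t)=\log(J\pi_{T+1}(\theta))+\sum_t\log Z_t\le\log J+2T\,r(\pi_{T+1}).$$
The risk is convex in the estimator, and the theorem follows. □

### B. Description of Algorithm B

Now let $L$ be any loss with values in $[0,1]$ and $N\ge2$ actions. A compact action space is first replaced by a finite subset that approximates every action uniformly in loss. Discard any observation that is impossible under all parameters. Let $H$ denote entropy, and put
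$$\Gamma=2\log N+3,\qquad\beta(\theta,\delta)=\Gamma^{-1}\sum_xp(x|\theta)H(\delta(\cdot|x))\in[0,\tfrac12].$$

*Algorithm B:*

1) Initialization: Let $\delta_0$ choose an action uniformly. Set $t=0$.

2) Compute $R_t=R(\cdot,\delta_t)$ and $\beta_t=\beta(\cdot,\delta_t)$. Put
$$G_t=\sum_{s=1}^tR_s+R_t+\beta_t,\qquad\pi_{t+1}(\theta)\propto\exp\{G_t(\theta)/(9\Gamma)\}.$$

3) Increase $t$ by one, and put
$$\delta_t(a|x)\propto\exp\Big\{-\frac{\Gamma}{m_{\pi_t}(x)}\sum_{s=1}^t\rho_{\pi_s}(x,a)\Big\}.$$

4) If $t<T$, return to step 2). Otherwise output the averages $\bar\pi$ of $\pi_1,\ldots,\pi_T$ and $\bar\delta$ of $\delta_1,\ldots,\delta_T$.

Each iteration takes two rounds with $K=2$. The rule $\delta_t$ is a softened Bayes rule whose temperature at $x$ is proportional to the current marginal probability of $x$. Weighting one player's regularizer by the other player's strategy is Sherman's idea [19], and for two actions a rate of this order follows from [19], [20]. Counting the latest risk twice is the optimistic step of [21].

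### C. Convergence Theorem for Algorithm B

**Theorem 3:** With exact passes,
$$\max_\theta R(\theta,\bar\delta)-r(\bar\pi)\le\frac{9\Gamma\log J+2}{T}.$$
With tolerance $\eta$, and the returned values adjusted as in the proof, the bound increases by at most an absolute constant times $\eta$.

The proof uses the following inequality, established in the Appendix.

**Lemma 4:** Positive probability vectors $\alpha,\alpha'$ on $N$ points satisfy $|H(\alpha)-H(\alpha')|\le\Gamma\sqrt{\mathrm{KL}(\alpha\|\alpha')}$.

*Proof of Theorem 3:* Set $\pi_0=\pi_1$, and define
$$\Psi_t=9\Gamma\log\Big(\frac1J\sum_\theta e^{G_t(\theta)/(9\Gamma)}\Big),\qquad Y_t=\min_\delta\Big[\sum_{s=1}^tr(\pi_s,\delta)-\langle\pi_t,\beta(\cdot,\delta)\rangle\Big].$$
The minimum is attained at $\delta_t$. Put
$$P_t=\mathrm{KL}(\pi_{t+1}\|\pi_t),\qquad \chi_t(x)=\mathrm{KL}(\delta_t(\cdot|x)\|\delta_{t-1}(\cdot|x)),\qquad Q_t=\sum_xm_{\pi_{t-1}}(x)\chi_t(x).$$
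The exponential form of the two updates gives the identities
$$\Psi_t-\Psi_{t-1}=\langle\pi_{t+1},\,2R_t-R_{t-1}+\beta_t-\beta_{t-1}\rangle-9\Gamma P_t,\tag{3.1}$$
$$Y_t-Y_{t-1}=\langle\pi_t,R_t\rangle-\langle\pi_t-\pi_{t-1},\beta_t\rangle+Q_t/\Gamma.\tag{3.2}$$
Hence $\Phi_t=\Psi_t-Y_t-\langle\pi_{t+1},R_t\rangle-\langle\pi_t,\beta_t\rangle$ satisfies
$$\Phi_t-\Phi_{t-1}=\langle\pi_{t+1}-\pi_t,R_t-R_{t-1}\rangle+\langle\pi_{t+1}-\pi_{t-1},\beta_t-\beta_{t-1}\rangle-9\Gamma P_t-Q_t/\Gamma.\tag{3.3}$$

Let $d_t(\theta)=(E_\theta\min\{\chi_t,1\})^{1/2}$. By Pinsker's inequality and Lemma 4, both $|R_t-R_{t-1}|$ and $|\beta_t-\beta_{t-1}|$ are at most $d_t$. Moreover,
$$\langle\pi_{t-1},d_t^2\rangle\le Q_t.\tag{3.4}$$
The values of $G_t-G_{t-1}$ lie in an interval of length four, so $\pi_t$ and $\pi_{t+1}$ are both at most $e^{8/(9\Gamma)}\pi_{t-1}\le2\pi_{t-1}$. Taylor's theorem gives
$$\mathrm{KL}(\pi'\|\pi)\ge\sum_\theta\frac{(\pi'(\theta)-\pi(\theta))^2}{2\max\{\pi(\theta),\pi'(\theta)\}}.$$
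By the Cauchy–Schwarz inequality, the two inner products in (3.3) add up to at most
$$\begin{aligned}\big\langle2|\pi_{t+1}-\pi_t|+|\pi_t-\pi_{t-1}|,\,d_t\big\rangle&\le4\sqrt{P_tQ_t}+2\sqrt{P_{t-1}Q_t}\\&\le6\Gamma P_t+3\Gamma P_{t-1}+Q_t/\Gamma.\end{aligned}$$
Since $P_0=0$, summing (3.3) yields $\Phi_T\le\Phi_0\le\langle\pi_1,\beta_0\rangle\le1/2$. Therefore $\Psi_T-Y_T\le2$. On the other hand,
$$\Psi_T\ge T\max_\theta R(\theta,\bar\delta)-9\Gamma\log J,\qquad Y_T\le T\,r(\bar\pi).\tag{3.5}$$
This proves the first assertion.

With tolerance $\eta$, clip the returned values of $R_t$ and $\beta_t$ to $[0,1]$ and $[0,1/2]$, and replace $\tilde m$ by $\max\{\tilde m,0\}+\eta/|X|$. Define $\Psi_t$, $Y_t$, and $Q_t$ from the resulting values. The bound on the ratios of successive priors is unchanged. Relations (3.1), (3.2), (3.4), and the bound on $\Phi_0$ hold up to $O(\eta)$, and (3.5) holds up to $O(T\eta)$. The same summation proves the second assertion. □

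## IV. EXAMPLES

*Example 1 (Testing and Absolute Error Loss)*

The zero–one loss for two composite hypotheses is discriminating, and Theorem 3 applies with $N=2$. The loss $|g-a|^\alpha$ on $[0,1]$ is discriminating for every fixed $\alpha>0$, and a grid of actions with $\log N=O(\log(1/\epsilon))$ suffices. For all these losses, on problems of sufficiently large polynomial size, the optimal number of rounds is $1/\epsilon$ up to powers of $\log(1/\epsilon)$.

This does not conflict with the $1/\epsilon^2$ barrier for subgradient methods discussed in [5], [6], because Algorithm B evaluates rules that are not Bayes.

*Example 2 (Estimating a Real Parameter with Squared Error Loss)*

For squared error, identify $+$ with $1$ and $-$ with $0$. Lemma 1 then holds with $\lambda_\pm=\kappa=1$, $\ell_\pm=1/4$, and $a(s)=1/2-s$.

The result carries over to the setting of the estimation examples in [2], where $\Theta=A=[0,1]$ and $L(\theta,a)=(\theta-a)^2$. The weights in a forward pass are now signed measures.

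**Corollary 1:** Consider families on finite sample spaces for which $\theta\mapsto p(\cdot|\theta)$ is Lipschitz in total variation with constant $B\ge1$. With exact passes, $O(\epsilon^{-1}\log(B/\epsilon))$ rounds suffice to find $V$ within $\epsilon\le1/2$. There are absolute constants $c',C'>0$ such that, if $\epsilon<c'$ and $B\ge(K/\epsilon)^{C'}$, every deterministic algorithm needs at least $c'/\epsilon$ rounds.

*Proof:* Every risk function is $(B+2)$-Lipschitz. The upper bound follows by applying Algorithm A to a grid of $O(B/\epsilon)$ points.

For the lower bound, take a problem from Theorem 1a) with accuracy $5\epsilon$ and $3K$ passes per round, and let $V$ be its minimax risk. Place its parameters with $g=0$ at equally spaced knots spanning $[0,\epsilon]$, and those with $g=1$ at equally spaced knots spanning $[1-\epsilon,1]$. Add knots spanning $[2\epsilon,1-2\epsilon]$, with spacing between $\epsilon/2$ and $\epsilon$. Let each added knot produce its own new sample point with certainty. Interpolate $p(\cdot|\theta)$ linearly between consecutive knots. The Lipschitz constant is at most $J/\epsilon$.

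Let $V'$ be the new minimax risk. At the original parameters the loss has changed by at most $2\epsilon$, so $V'\ge V-2\epsilon$. Extend a minimax rule of the original problem by guessing the corresponding knot at each new sample point. Its risk is at most $V+2\epsilon$ at all knots, and hence at most $V+4\epsilon$ between them. Thus $|V'-V|\le4\epsilon$.

Since the loss is quadratic, each pass for the new problem can be answered from at most three simultaneous passes for the original one. An algorithm that finds $V'$ within $\epsilon$ therefore finds $V$ within $5\epsilon$ in the same number of rounds, and Theorem 1a) applies. □

## V. CONCLUSION

For every discriminating loss, finding a minimax solution by evaluating posterior losses and risk functions takes order $1/\epsilon$ iterations, up to logarithmic factors in the numbers of parameters and actions. No algorithm covered by Theorem 1 can guarantee $\epsilon^{-\alpha}$ iterations, with $\alpha<1$, times a power of the logarithm of the problem size. For squared error, the simple Algorithm A is optimal to within a factor $O(\log J)$.

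The result has three limits. It is a worst-case statement, and small or specially structured families can be solved faster. It does not cover randomized algorithms with unlimited precision. It also does not cover the channel capacity examples of [2], in which the loss itself involves $p$. The exact dependence on $\log J$ remains open.

## APPENDIX
## PROOFS OF LEMMAS 1 AND 4

*Proof of Lemma 1:* The pairs $(\ell(+,a),\ell(-,a))$, as $a$ ranges over randomized actions, form a compact convex set. For $0\le y\le1$, let
$$\varphi(y)=\min\{\ell(-,a):\ \ell(+,a)\le y\}.$$
This function is finite, convex, and nonincreasing, with $\varphi(1)=0$. By compactness, $\gamma=\min_a[\ell(+,a)+\ell(-,a)]$ lies in $(0,1]$, and $\varphi(y)\ge\gamma-y$.

A convex function of one variable has a second-order Taylor expansion at almost every point. Choose such a point $y_0\in(0,\gamma)$. Since $\varphi(y_0)>0=\varphi(1)$, convexity gives $\varphi'(y_0)<0$. Put
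$$\ell_+=y_0,\qquad\ell_-=\varphi(y_0),\qquad\lambda_+=1,\qquad\lambda_-=1/|\varphi'(y_0)|.$$
For every action,
$$\ell(-,a)\ge\varphi(\ell(+,a))\ge\ell_-+\varphi'(y_0)(\ell(+,a)-\ell_+),$$
which is (2.1). Let $a(s)$ attain the minimum defining $\varphi(y_0+s)$. Then $\ell(+,a(s))-\ell_+\le s$, while the expansion gives $\lambda_-[\ell(-,a(s))-\ell_-]=-s+O(s^2)$. This is (2.2). □

*Proof of Lemma 4:* Let $a$ be drawn from a positive probability vector $\alpha$. For $y\ge0$, we have $\Pr\{-\log\alpha_a>\log N+y\}\le e^{-y}$. Hence
$$\Big(\sum_a\alpha_a\log^2\alpha_a\Big)^{1/2}\le\log N+\sqrt2.$$
Join $\sqrt\alpha$ to $\sqrt{\alpha'}$ by a great-circle arc $w(y)$ of unit speed. Its length is $\vartheta=\arccos\sum_a\sqrt{\alpha_a\alpha'_a}$. Along the arc, the derivative of $H(w^2)$ is $-2\sum_aw_a\dot w_a\log w_a^2$. By the Cauchy–Schwarz inequality, its absolute value is at most $2(\log N+\sqrt2)\le\Gamma$. Thus $|H(\alpha)-H(\alpha')|\le\Gamma\vartheta$. Finally, Jensen's inequality gives $\mathrm{KL}(\alpha\|\alpha')\ge-2\log\cos\vartheta\ge\vartheta^2$. □
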